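\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{construction}{Estimator Construction}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Poi}{\mathsf{Poi}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Minimax Estimation of the $L_1$ Distance\\ by Gaussian Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the minimax rates of Jiao, Han and Weissman for estimating the $L_1$ distance between two distributions $P$ and $Q$ on $S$ symbols from $n$ samples. It covers the upper and lower bounds, both for a fixed known $Q$ and for unknown $Q$. A Poisson count can be converted exactly into a Gaussian observation of the square root of its mean, up to sign. One deconvolution formula then gives the optimal estimators, without sample splitting, classification of regimes or polynomial approximation. The lower bound uses two explicit priors and one shift of a contour. The proof also removes the assumptions relating $n$, $S$ and $Q$. Up to universal constants, the minimax mean squared error is $\frac1n+\big(\sum_i q_i\wedge\sqrt{q_i/(n\ln(e/q_i))}\big)^2$ for every known $Q$, and $1\wedge\frac{S}{n\ln S}$ for unknown $Q$.
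\end{abstract}

\section{Introduction}

\subsection{Problem formulation}

The $L_1$ distance $\|P-Q\|_1=\sum_{i=1}^S|p_i-q_i|$ determines the Bayes error of deciding between two equally likely distributions $P$ and $Q$. Estimating it from data therefore tells us how well any classifier can perform. Valiant and Valiant~\cite{VV11} discovered that order $S/\ln S$ samples are necessary and sufficient for constant accuracy, although learning the distributions takes order $S$ samples. Jiao, Han and Weissman~\cite{JHW} went on to determine the minimax rates.

As in~\cite{JHW}, we work in the Poisson sampling model; Remark~\ref{rem.fixed} treats fixed sample sizes. Let $n\ge1$ and $S\ge2$, and let $\cM_S$ be the set of distributions on $\{1,\dots,S\}$. The data are independent counts $X_i\sim\Poi(np_i)$ and, if $Q$ is unknown, $Y_i\sim\Poi(nq_i)$. The minimax risks for known and unknown $Q$ are
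\begin{align}
R_n(Q)&=\inf_{\hat L}\sup_{P\in\cM_S}\bE\big(\hat L(X)-\|P-Q\|_1\big)^2,\\
R_{n,S}&=\inf_{\hat L}\sup_{P,Q\in\cM_S}\bE\big(\hat L(X,Y)-\|P-Q\|_1\big)^2.
\end{align}
Our purpose is to give a simple proof of the following result.

\begin{theorem}[{Jiao, Han and Weissman~\cite[Thms.~2--4 and 6]{JHW}}]\label{thm.jhw}
Let $n\ge2$ and $c,C>0$, and put $\tilde\rho=\sum_{i=1}^S q_i\wedge\sqrt{q_i/(n\ln n)}$.
\begin{enumerate}
\item If $c\ln S\le\ln n\le C\ln\big(\sum_{i=1}^S\sqrt{q_i}\wedge q_i\sqrt{n\ln n}\big)$, then $R_n(Q)\asymp_{c,C}\tilde\rho^{\,2}$.
\item If $\ln n\le C\ln S$, then $R_{n,S}\lesssim_C S/(n\ln n)$, and an estimator that does not know $S$ attains this bound. If in addition $n\ge cS/\ln S$, then
\begin{equation}
\sup_{Q\in\cM_S}R_n(Q)\asymp_{c,C}R_{n,S}\asymp_{c,C}\frac{S}{n\ln n}.
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Deconvolution-based method}

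The proof in~\cite{JHW} uses the approximation-based method developed in~\cite{LNS,CL,JVHW,WY}. Half of the sample locates each pair $(p_i,q_i)$. If the pair is near the diagonal, the other half is used to estimate a local polynomial approximation of $|p-q|$. Localization is needed because the Poisson noise level varies with the mean, and it accounts for much of the length of the argument. The lower bound comes from priors with matching moments, whose existence rests on lower bounds for polynomial approximation.

We avoid localization by changing the parameter. If $X\sim\Poi(x^2)$, then the square root of a Gamma variable with shape $X+\frac12$ has \emph{exactly} the law of $|x+Z|$, where $Z\sim\mathcal N(0,\frac12)$. This is the classical representation of the noncentral chi-square law as a Poisson mixture; see, e.g.,~\cite{BG}. The lost sign is harmless, since every function of the Poisson mean is an even function of $x$. The noise is now additive and does not depend on $x$, so the deconvolution kernels of Carroll and Hall~\cite{CH} and Stefanski and Carroll~\cite{SC} apply to all values of the parameter at once.

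Both the upper and the lower bound use a single Jackson-type kernel,
\begin{equation}\label{eq.K}
K(t)=\kappa\left(\frac{\sin(t/6)}{t/6}\right)^6,
\end{equation}
where $\kappa$ makes $K$ a probability density. It has a finite fourth moment, and its Fourier transform vanishes outside $(-1,1)$. The contributions of this paper are as follows.
\begin{enumerate}
\item One bias and variance estimate (Lemma~\ref{lem.deconv}) gives the upper bounds for both known and unknown $Q$.
\item One pair of densities, $K(t)(1\pm\cos2t)$, gives the lower bound (Lemma~\ref{lem.priors}). Small and large $q_i$ are treated in the same way.
\item These two lemmas determine $R_n(Q)$ and $R_{n,S}$ up to universal constants for all $n$, $S$ and $Q$. Theorem~\ref{thm.jhw} follows by comparing logarithms.
\end{enumerate}

Sections~\ref{sec.known} and~\ref{sec.unknown} contain the constructions and results for known and unknown $Q$. Section~\ref{sec.compare} compares the argument with earlier ones. Appendix~\ref{app.aux} states three standard facts. The theorems, the main lemmas and these facts are proved in Appendices~\ref{app.thm}, \ref{app.lem} and~\ref{app.auxproof}, respectively.

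\emph{Notation:} $a\lesssim b$ means that $a$ is at most a constant times $b$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The constants are universal except for dependence shown in a subscript. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, $|x|$ for the Euclidean norm, $*$ for convolution, and $\TV$ for the total variation distance. The Fourier transform is $\cF u(\omega)=\int u(t)e^{\ii\omega t}dt$. For a vector $\lambda$, $\Poi(\lambda)$ is the product of the laws $\Poi(\lambda_i)$.

\section{Distance Estimation with Known $Q$}\label{sec.known}

Fix $Q\in\cM_S$. The rate is expressed in terms of
\begin{equation}\label{eq.rho}
\ell_i=\ln\frac{e}{q_i},\qquad
\rho_i=q_i\wedge\sqrt{\frac{q_i}{n\ell_i}},\qquad
\rho=\sum_{i=1}^S\rho_i,
\end{equation}
where $\rho_i=0$ if $q_i=0$. The inequality $\ln u\le u-1$ at $u=q_i^{-1/2}$ gives
\begin{equation}\label{eq.ell}
1\le\ell_i\le 2/\sqrt{q_i}.
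\end{equation}

\subsection{Construction of the estimator}

We begin with the passage from Poisson to Gaussian noise. For $k=0,1,2,\dots$, let
\begin{equation}
\gamma_k(w)=\frac{w^{2k}e^{-w^2}}{\Gamma(k+\frac12)},
\end{equation}
which is a probability density on $\bR$.

\begin{lemma}\label{lem.gauss}
Let $x\in\bR$ and $X\sim\Poi(x^2)$. Given $X$, draw $W$ from the density $\gamma_X$. Then $|W|$ has the same law as $|x+Z|$, where $Z\sim\mathcal N(0,\frac12)$.
\end{lemma}

The characteristic function of $Z$ is $e^{-\omega^2/4}$. For a cutoff $T\ge1$, the deconvolution kernel
\begin{equation}\label{eq.D}
D_T(x)=\frac1{2\pi}\int_{-T}^{T}\cF K(\omega/T)\,e^{\omega^2/4}\cos(\omega x)\,d\omega
\end{equation}
replaces the density of $Z$ by the narrower density $TK(Tx)$. Given $d\in\{1,2\}$ and $f:\bR^d\to\bR$, we define a deterministic function of $d$ counts by
\begin{equation}\label{eq.g}
g_{f,T}(k_1,\dots,k_d)=\int_{\bR^d}\big(f*D_T^{\otimes d}\big)(w)\prod_{j=1}^d\gamma_{k_j}(w_j)\,dw,
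\end{equation}
where $D_T^{\otimes d}(s)=\prod_jD_T(s_j)$.

\begin{lemma}\label{lem.deconv}
Let $d\in\{1,2\}$, $T\ge1$ and $A,B\ge0$. Suppose that $f:\bR^d\to\bR$ is even in each coordinate and satisfies
\begin{equation}\label{eq.lip}
|f(x+z)-f(x)|\le(A+B|x|+B|z|)\,|z|\qquad\text{for all }x,z\in\bR^d.
\end{equation}
If $x\in\bR^d$ and $X\sim\Poi(x_1^2,\dots,x_d^2)$, then
\begin{align}
|\bE g_{f,T}(X)-f(x)|&\lesssim\frac{A+B|x|}{T}+\frac{B}{T^2},\label{eq.bias}\\
\Var\big(g_{f,T}(X)\big)&\lesssim e^{2T^2}(A+B|x|+B)^2.\label{eq.var}
\end{align}
\end{lemma}

We apply the lemma to the terms of $\|P-Q\|_1=2-2\sum_i p_i\wedge q_i$. The $i$th term lies in $[0,q_i]$, so it can be dropped when $q_i$ is small.

\begin{construction}\label{con.known}
Let $I=\{i:q_i>0,\ nq_i\ell_i\ge1\}$. For $i\in I$, put $f_i(x)=x^2\wedge nq_i$ and $T_i^2=1+\ell_i/8$. Define
\begin{equation}
\hat L^{(1)}=2-\frac2n\sum_{i\in I}g_{f_i,T_i}(X_i).
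\end{equation}
\end{construction}

\begin{theorem}\label{thm.known}
For all $n\ge1$, $S\ge2$ and $Q\in\cM_S$,
\begin{equation}
\sup_{P\in\cM_S}\bE\big(\hat L^{(1)}-\|P-Q\|_1\big)^2\lesssim\frac1n+\rho^2.
\end{equation}
\end{theorem}

\subsection{Minimax lower bound}

Like~\cite{JHW}, we compare two priors under which the coordinates of $P$ are, before normalization, independent perturbations of those of $Q$. We perturb $\sqrt{q_i}$ by a multiple of a variable $t$ with one of the two densities
\begin{equation}
K_\pm(t)=K(t)(1\pm\cos2t).
\end{equation}
Oscillating perturbations of this kind are standard in lower bounds for deconvolution~\cite{CH,Fan,Meister}. We write $\bE_\pm$ for the corresponding expectations. The next lemma says that the function $|t|$ distinguishes the two densities, whereas a Poisson observation hardly does.

\begin{lemma}\label{lem.priors}
\leavevmode
\begin{enumerate}
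\item $K_+$ and $K_-$ are even probability densities with finite fourth moments and a common variance $v$. Moreover, $\eta:=\bE_-|t|-\bE_+|t|>0$.
\item Let $a\in\bR$ and $b>0$. Let $H_\pm$ be the mixture of the laws $\Poi((a+bt)^2)$ over $t\sim K_\pm$. Then
\begin{equation}
\TV(H_+,H_-)\lesssim e^{-1/(8b^2)}.
\end{equation}
\end{enumerate}
\end{lemma}

The bound does not depend on $a$, which is why one construction serves for all $q_i$. Taking $b^2$ to be at most a small multiple of $1/\ell_i$ for symbol $i$ makes the bound a small multiple of $q_i$. It can then be summed over an alphabet of any size.

\begin{theorem}\label{thm.lower}
For all $n\ge1$, $S\ge2$ and $Q\in\cM_S$,
\begin{equation}
R_n(Q)\gtrsim\frac1n+\rho^2.
\end{equation}
In particular, $R_n(Q)\gtrsim\tilde\rho^{\,2}$ whenever $n\ge2$.
\end{theorem}

The last assertion is the lower bound of~\cite[Thm.~3]{JHW} for fixed $Q$, with its hypotheses removed. Together, Theorems~\ref{thm.known} and~\ref{thm.lower} show that
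\begin{equation}\label{eq.instance}
R_n(Q)\asymp\frac1n+\left(\sum_{i=1}^Sq_i\wedge\sqrt{\frac{q_i}{n\ln(e/q_i)}}\right)^2.
\end{equation}

\section{Distance Estimation with Unknown $Q$}\label{sec.unknown}

When $Q$ is unknown we use Lemma~\ref{lem.deconv} with $d=2$. Condition~\eqref{eq.lip} does not refer to the set where $f$ fails to be smooth, so the diagonal $p=q$ needs no separate treatment.

\begin{construction}\label{con.unknown}
Let $f(x_1,x_2)=|x_1^2-x_2^2|$ and $T\ge1$. Define
\begin{equation}
\tilde L=\frac1n\sum_{i=1}^S\big(g_{f,T}(X_i,Y_i)-g_{f,T}(0,0)\big),\qquad
\hat L^{(2)}=0\vee(\tilde L\wedge2).
\end{equation}
\end{construction}

Subtracting the value at the origin is a device from~\cite{JHW}. It makes unseen symbols contribute zero, so for a given $T$ the estimator can be evaluated without knowing $S$.

\begin{theorem}\label{thm.unknown}
Let $n\ge1$ and $S\ge2$. If $1\le T^2\le1+\frac13\ln S$, then
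\begin{equation}\label{eq.unknownT}
\sup_{P,Q\in\cM_S}\bE\big(\hat L^{(2)}-\|P-Q\|_1\big)^2\lesssim1\wedge\frac{S}{nT^2}.
\end{equation}
Furthermore,
\begin{equation}\label{eq.worst}
\sup_{Q\in\cM_S}R_n(Q)\asymp R_{n,S}\asymp1\wedge\frac{S}{n\ln S}.
\end{equation}
\end{theorem}

By~\eqref{eq.worst}, when $n\ge S/\ln S$ the risk is $O(S/(n\ln n))$ only if $\ln n\lesssim\ln S$. Thus the restriction on the sample size discussed in~\cite[Remark~1]{JHW} cannot be weakened.

\begin{remark}\label{rem.fixed}
The rates~\eqref{eq.instance} and~\eqref{eq.worst} also hold with exactly $m$ samples from each unknown distribution. In either problem, let $R'_m$ be the minimax risk in that model, and let $R_n$ be the Poisson risk. Estimators may be clipped to $[0,2]$ and surplus samples discarded, so
\[
R_{2m}-8\,\bP(\Poi(2m)<m)\le R'_m\le R_{m/2}+8\,\bP(\Poi(m/2)>m).
\]
Both probabilities are exponentially small in $m$. Both rates are at least $1/m$ and change by at most a factor of $2$ when $m$ is doubled. This proves the claim for $m$ above a universal constant. For smaller $m$, the rate is of order one, and so is $R'_m$ by monotonicity.
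\end{remark}

\section{Comparison with Earlier Approaches}\label{sec.compare}

\subsection{Local polynomial approximation}

For unknown $Q$, the estimator of~\cite{JHW} has four regimes. Its analysis bounds the probability of choosing a wrong regime, the error of a bivariate polynomial approximation, the coefficients of the polynomials, and the second moments of their unbiased estimators. Lemmas~\ref{lem.gauss} and~\ref{lem.deconv} replace all of these steps. For $T^2\asymp\ln n$, the bound~\eqref{eq.bias} gives a bias of order $\sqrt{(p+q)/(n\ln n)}+1/(n\ln n)$ per symbol, which is the target identified in~\cite[Remark~2]{JHW}. By~\cite[Lemma~7]{JHW}, no single polynomial of degree $O(\ln n)$ meets this target along the whole diagonal. That obstruction does not apply here, because the mean of our estimator is not such a polynomial.

Later work treats general Lipschitz functionals of one distribution. Hao and Orlitsky~\cite{HO} use piecewise polynomials and sample splitting. Han and Shiragur~\cite{HS} dispense with splitting by gluing local polynomials together smoothly. Both still partition the parameter range and approximate on each piece.

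We reprove the minimax rates, using different estimators from those of~\cite{JHW}. We make no claim about the running time or the numerical performance of~\eqref{eq.g}.

\subsection{Fourier and complex-analytic methods}

The closest precursors of our upper bound are the following. Lepski, Nemirovski and Spokoiny~\cite{LNS} approximate $|t|$ by a trigonometric polynomial and estimate it without bias under Gaussian noise. Valiant and Valiant~\cite{VV10,VV11} approximate functions by linear combinations of Poisson probabilities, and they exploit the nearly Gaussian shape of these probabilities in the square-root variable. Lemma~\ref{lem.gauss} makes the link to Gaussian noise an identity, so there is no error of Gaussian approximation to control.

Complex analysis has been applied to Poisson mixtures by Polyanskiy and Wu~\cite{PW}, and by Teh and Polyanskiy~\cite{TP}, who compare Poisson and Gaussian mixtures with a common bounded mixing law. Our priors are unbounded, and we work with the square root of the mean, where the bound is uniform in the location.

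\subsection{Moment matching}

The lower bound in~\cite{JHW} uses one family of priors for large $q_i$, following~\cite{CL}, and another for small $q_i$, following~\cite{WY}. Both are obtained by duality from best polynomial approximation. The second requires a converse theorem for Ditzian--Totik moduli of smoothness. Canonne, Jain, Kamath and Li~\cite{CJKL} extend the duality method to tolerant testing. They obtain a lower bound of order $S/(\varepsilon^2\ln S)$ samples for arbitrarily small accuracy $\varepsilon$, so the worst-case lower bound for large $n$ is not new. Lemma~\ref{lem.priors} needs neither duality nor approximation theory. We do not know of an earlier statement of~\eqref{eq.instance}.

\appendices

\section{Auxiliary Lemmas}\label{app.aux}

The following facts are standard. The first lists the properties of the kernel~\eqref{eq.K}.

\begin{lemma}\label{lem.kernel}
The function $K$ is entire, and $|K(t+\ii y)|\lesssim e^{|y|}(1+t^2)^{-3}$ for real $t,y$. Its transform $\cF K$ is even, nonnegative, of class $C^4$, and zero outside $(-1,1)$.
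\end{lemma}

The second is Le Cam's two-point inequality.

\begin{lemma}\label{lem.lecam}
Let $F_\pm$ be laws on a countable set with $\TV(F_+,F_-)\le\frac12$. For every statistic $\hat L$ and all $m_\pm\in\bR$,
\begin{equation}
\max_\pm\bE_{F_\pm}(\hat L-m_\pm)^2\ge(m_+-m_-)^2/8.
\end{equation}
\end{lemma}

The third is the Hellinger bound for Poisson vectors.

\begin{lemma}\label{lem.hellinger}
For $\lambda,\mu\in[0,\infty)^S$, we have $\TV(\Poi(\lambda),\Poi(\mu))^2\le\sum_i(\sqrt{\lambda_i}-\sqrt{\mu_i})^2$.
\end{lemma}

\section{Proofs of main theorems}\label{app.thm}

\subsection{Proof of Theorem~\ref{thm.known}}

For $i\notin I$ we have $0\le p_i\wedge q_i\le q_i=\rho_i$. For $i\in I$ we have $\rho_i=\sqrt{q_i/(n\ell_i)}$. The function $f_i$ is even, satisfies~\eqref{eq.lip} with $A=2\sqrt{nq_i}$ and $B=0$, and has $f_i(\sqrt{np_i})=n(p_i\wedge q_i)$. By~\eqref{eq.bias},
\begin{equation}
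\big|\bE\hat L^{(1)}-\|P-Q\|_1\big|\lesssim\sum_{i\notin I}q_i+\sum_{i\in I}\frac{\sqrt{nq_i}}{nT_i}\lesssim\rho.
\end{equation}
Next, $e^{2T_i^2}\asymp q_i^{-1/4}$, and $q_i^{3/4}\le\sqrt{2q_i/\ell_i}$ by~\eqref{eq.ell}. Independence and~\eqref{eq.var} give
\begin{equation}
\Var(\hat L^{(1)})\lesssim\frac1n\sum_{i\in I}q_i^{3/4}\lesssim\frac{\rho}{\sqrt n}\le\frac1n+\rho^2.
\end{equation}
Adding the squared bias and the variance proves the theorem.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm.lower}}

\emph{The term $1/n$.} Choose $j$ with $q_j\le\frac12$, and let $e_j$ be the point mass at $j$. Put $\varepsilon=1/(4\sqrt n)$ and consider the distributions
\[
P=\tfrac12(Q+e_j),\qquad P'=P+\varepsilon(e_j-Q).
\]
Their distances to $Q$ differ by $2\varepsilon(1-q_j)\ge\varepsilon$. Also $|p_i'-p_i|\le2\varepsilon p_i$, so $|\sqrt{p_i'}-\sqrt{p_i}|\le2\varepsilon\sqrt{p_i}$. By Lemma~\ref{lem.hellinger}, $\TV(\Poi(nP),\Poi(nP'))\le2\varepsilon\sqrt n=\frac12$. Lemma~\ref{lem.lecam} then gives
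\begin{equation}\label{eq.parametric}
R_n(Q)\gtrsim1/n.
\end{equation}

\emph{The priors.} Symbols with $q_i=0$ receive mass zero and are omitted from now on. Let $v,\eta$ be the constants of Lemma~\ref{lem.priors}, and let $\delta>0$ be a sufficiently small universal constant. Implied constants do not depend on $\delta$ until it is fixed in the last step. Put
\[
\delta_i=\delta\rho_i/q_i\le\delta,\qquad\alpha_i=\sqrt{1-v\delta_i^2}.
\]
For each choice of sign, draw the $t_i$ independently from $K_\pm$ and set
\begin{equation}
w_i=q_i(\alpha_i+\delta_it_i)^2,\qquad M=\sum_iw_i,\qquad P=w/M.
\end{equation}
Almost surely $M>0$, so $P\in\cM_S$. Expanding the square,
\begin{equation}\label{eq.expand}
w_i-q_i=\delta\rho_i\big(2\alpha_it_i+\delta_i(t_i^2-v)\big).
\end{equation}
These differences are independent and centered, with second moments $\lesssim\delta^2\rho_i^2\le\delta^2q_i/n$. Hence
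\begin{equation}\label{eq.mass}
\bE_\pm(M-1)^2\lesssim\delta^2/n,\qquad\Var_\pm(\|w-Q\|_1)\lesssim\delta^2/n.
\end{equation}

\emph{Separation of the distances.} Let $m_\pm=\bE_\pm\|w-Q\|_1$. Since $\|P-w\|_1=|M-1|$, it follows from~\eqref{eq.mass} that
\begin{equation}\label{eq.conc}
\bE_\pm\big(\|P-Q\|_1-m_\pm\big)^2\lesssim\delta^2/n.
\end{equation}
From~\eqref{eq.expand} and $\bE_\pm|t^2-v|\le2v$ we get, for small $\delta$,
\begin{equation}\label{eq.gap}
m_--m_+\ge\sum_i\delta\rho_i(2\alpha_i\eta-4v\delta)\ge\eta\delta\rho.
\end{equation}

\emph{Closeness of the observations.} Let $F_\pm$ and $G_\pm$ be the mixtures of $\Poi(nP)$ and of $\Poi(nw)$, respectively. The laws $G_\pm$ are products over $i$. Their $i$th factors have the form in Lemma~\ref{lem.priors}, with $b^2=nq_i\delta_i^2\le\delta^2/\ell_i$. If $8\delta^2\le1$, then
\begin{equation}
\TV(G_+,G_-)\lesssim\sum_i(q_i/e)^{1/(8\delta^2)}\le e^{-1/(8\delta^2)}\lesssim\delta.
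\end{equation}
For fixed $w$, Lemma~\ref{lem.hellinger} gives
\[
\TV(\Poi(nP),\Poi(nw))\le\sqrt n\,|\sqrt M-1|\le\sqrt n\,|M-1|.
\]
Averaging over $w$ and using~\eqref{eq.mass} yields $\TV(F_\pm,G_\pm)\lesssim\delta$. Therefore $\TV(F_+,F_-)\lesssim\delta$.

\emph{Conclusion.} Fix $\delta$ so small that the preceding steps hold and $\TV(F_+,F_-)\le\frac12$. For every estimator $\hat L$, \eqref{eq.gap}, Lemma~\ref{lem.lecam} and~\eqref{eq.conc} give
\begin{equation}
\rho^2\lesssim\max_\pm\bE_{F_\pm}(\hat L-m_\pm)^2
\lesssim\sup_{P\in\cM_S}\bE\big(\hat L-\|P-Q\|_1\big)^2+\frac1n.
\end{equation}
Together with~\eqref{eq.parametric}, this proves $R_n(Q)\gtrsim1/n+\rho^2$.

For the last assertion, let $n\ge2$. If $q_i\ge n^{-2}$, then $\ell_i\le1+2\ln n\le4\ln n$. If $0<q_i<n^{-2}$, then $nq_i\ell_i\le2$ by~\eqref{eq.ell}, so $\rho_i\ge q_i/\sqrt2$. In both cases $\rho_i$ is at least half the $i$th term of $\tilde\rho$. Hence $\rho\ge\tilde\rho/2$.\hfill$\square$

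\subsection{Proof of Theorem~\ref{thm.unknown}}

Put $u=S/(nT^2)$. The squared error of $\hat L^{(2)}$ is at most $4$, and also at most that of $\tilde L$. It therefore suffices to show that $\tilde L$ has risk $\lesssim u$ when $u\le1$.

The function $f(x)=|x_1^2-x_2^2|$ is even in each coordinate, and $|f(x+z)-f(x)|\le2|x||z|+|z|^2$. So Lemma~\ref{lem.deconv} applies with $A=0$ and $B=2$. At $x=0$ the counts vanish, and~\eqref{eq.bias} reads $|g_{f,T}(0,0)|\lesssim T^{-2}$. The points $x^{(i)}=(\sqrt{np_i},\sqrt{nq_i})$ satisfy
\[
f(x^{(i)})=n|p_i-q_i|,\qquad\sum_i|x^{(i)}|^2=2n,\qquad\sum_i|x^{(i)}|\le\sqrt{2nS}.
\]
Consequently,
\begin{align}
\big|\bE\tilde L-\|P-Q\|_1\big|&\lesssim\frac1n\left(\frac{\sqrt{nS}}{T}+\frac{S}{T^2}\right)=\sqrt u+u\le2\sqrt u,\\
\Var(\tilde L)&\lesssim e^{2T^2}\,\frac{n+S}{n^2}\lesssim\frac{T^2e^{2T^2}}{n}=u\,\frac{T^4e^{2T^2}}{S}\lesssim u.
\end{align}
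The second line uses $S\le nT^2$ and $T^4e^{2T^2}\lesssim e^{3T^2}\le e^3S$. This proves~\eqref{eq.unknownT}.

The choice $T^2=1+\frac13\ln S$ gives $R_{n,S}\lesssim1\wedge S/(n\ln S)$. We also have $R_n(Q)\le R_{n,S}$ for every $Q$: when $Q$ is known, any $\hat L(X,Y)$ can be averaged over $Y\sim\Poi(nQ)$, and by Jensen's inequality this does not increase its risk. Finally, the uniform $Q$ has $\rho^2=1\wedge S/(n\ln(eS))$, so Theorem~\ref{thm.lower} completes the proof of~\eqref{eq.worst}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm.jhw}}

\emph{Part 1.} The lower bound is in Theorem~\ref{thm.lower}. The hypothesis gives $n^{1/C}\le\tilde\rho\sqrt{n\ln n}$. Since $\ln n\le Cn^{1/C}$,
\begin{equation}\label{eq.hyp}
\frac1n\le\frac{n^{1/C}}{n}\le C\tilde\rho^{\,2}.
\end{equation}
Symbols with $q_i\le n^{-1/C}$ have $\ell_i\ge(\ln n)/C$, so they contribute at most $(1\vee\sqrt C)\tilde\rho$ to $\rho$. There are at most $n^{1/C}$ other symbols. By the Cauchy--Schwarz inequality and~\eqref{eq.hyp}, they contribute at most $\sqrt{n^{1/C}/n}\le\sqrt C\tilde\rho$. Thus $1/n+\rho^2\lesssim_C\tilde\rho^{\,2}$, and Theorem~\ref{thm.known} gives the upper bound.

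\emph{Part 2.} The cutoff $T^2=1+(\ln n)/(3C)$ does not depend on $S$. It is admissible in Theorem~\ref{thm.unknown} when $\ln n\le C\ln S$, and gives risk $\lesssim_CS/(n\ln n)$. If also $n\ge cS/\ln S$, then $S/(n\ln S)\le1/c$ and $n\ge c\sqrt S$. Hence $\ln n\asymp_{c,C}\ln S$, and the rate in~\eqref{eq.worst} is $\asymp_{c,C}S/(n\ln n)$.\hfill$\square$

\section{Proofs of main lemmas}\label{app.lem}

\subsection{Proof of Lemma~\ref{lem.gauss}}

Since $k!\,\Gamma(k+\frac12)=\sqrt\pi\,(2k)!/4^k$, the density of $W$ is
\begin{equation}
\sum_{k\ge0}\frac{e^{-x^2}x^{2k}}{k!}\gamma_k(w)
=\frac{e^{-x^2-w^2}}{\sqrt\pi}\cosh(2xw)
=\frac{e^{-(w-x)^2}+e^{-(w+x)^2}}{2\sqrt\pi}.
\end{equation}
This is the density of $x+Z$ multiplied by an independent uniform sign.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem.deconv}}

By Lemma~\ref{lem.kernel}, the function $\cF K(\omega/T)e^{\omega^2/4}$ is even, of class $C^4$, and supported in $[-T,T]$. Its derivatives of orders $0$ to $4$ are $\lesssim T^4e^{T^2/4}$ in absolute value. Bounding~\eqref{eq.D} directly, and again after four integrations by parts, gives
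\[
(1+x^4)|D_T(x)|\lesssim T^5e^{T^2/4}\lesssim e^{T^2/2}.
\]
Write $D=D_T^{\otimes d}$. Since $d\le2$ and $1+|s|^2\le\prod_j(1+s_j^2)$, we obtain
\begin{equation}\label{eq.Dnorm}
\int_{\bR^d}(1+|s|^2)\,|D(s)|\,ds\lesssim e^{T^2}.
\end{equation}
By~\eqref{eq.lip}, $f$ is continuous and grows at most quadratically. Hence $h=f*D$ is well defined, and all integrals below converge absolutely. Like $f$ and $D$, the function $h$ is even in each coordinate.

Given $X$, draw $W_j$ from $\gamma_{X_j}$ independently for each $j$. Then $g_{f,T}(X)=\bE[h(W)\mid X]$. By Lemma~\ref{lem.gauss} and evenness, $h(W)$ has the law of $h(x+Z)$, where $Z$ has independent $\mathcal N(0,\frac12)$ coordinates.

\emph{Bias.} The convolution of $D_T$ with the $\mathcal N(0,\frac12)$ density has Fourier transform $\cF K(\omega/T)$, so it equals $TK(T\,\cdot)$. Thus, if $\xi$ has independent coordinates with density $K$,
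\begin{equation}
\bE g_{f,T}(X)=\bE h(x+Z)=\bE f(x+\xi/T).
\end{equation}
Now~\eqref{eq.bias} follows from~\eqref{eq.lip} and $\bE|\xi|^2\lesssim1$.

\emph{Variance.} By~\eqref{eq.lip} at the point $x-s$, and by~\eqref{eq.Dnorm},
\begin{align}
|h(x+z)-h(x)|&\le|z|\int_{\bR^d}(A+B|x|+B|s|+B|z|)\,|D(s)|\,ds\nonumber\\
&\lesssim e^{T^2}(A+B|x|+B)(|z|+|z|^2).
\end{align}
Conditional expectation does not increase variance, so
\[
\Var(g_{f,T}(X))\le\Var(h(x+Z))\le\bE\big(h(x+Z)-h(x)\big)^2.
\]
The last two displays give~\eqref{eq.var}.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem.priors}}

\emph{Part 1.} The functions $K_\pm$ are even and lie between $0$ and $2K$, so their fourth moments are finite. Their transforms are
\[
\cF K_\pm(\omega)=\cF K(\omega)\pm\tfrac12\big(\cF K(\omega-2)+\cF K(\omega+2)\big).
\]
These agree with $\cF K$ on $(-1,1)$. Hence $K_\pm$ have the same total mass and second moment as $K$. The identity $|t|=\frac1\pi\int_{\bR}(1-\cos\omega t)\,\omega^{-2}d\omega$ gives
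\begin{equation}
\eta=\frac1\pi\int_{\bR}\frac{\cF K(\omega-2)+\cF K(\omega+2)}{\omega^2}\,d\omega.
\end{equation}
This is positive because $\cF K$ is continuous and nonnegative, with $\cF K(0)=1$.

\emph{Part 2.} Let $\psi_k(z)=e^{-z^2}z^{2k}/k!$. For real $z$ this is the mass that $\Poi(z^2)$ puts on $k$. For complex $z$,
\begin{equation}\label{eq.psi}
\sum_{k\ge0}|\psi_k(z)|=e^{|z|^2-\operatorname{Re}(z^2)}=e^{2(\operatorname{Im}z)^2}.
\end{equation}
By the definition of $K_\pm$,
\begin{equation}
H_+(k)-H_-(k)=2\operatorname{Re}\int_{\bR}K(t)\,e^{2\ii t}\,\psi_k(a+bt)\,dt.
\end{equation}
The integrand is entire. By Lemma~\ref{lem.kernel} and~\eqref{eq.psi}, it is $O(|\operatorname{Re}t|^{-6})$ uniformly on each horizontal strip of finite width. Cauchy's theorem therefore lets us integrate over $\bR+\ii y$ instead, for any $y>0$. Taking absolute values there and summing over $k$ gives
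\begin{equation}
\TV(H_+,H_-)\le e^{-2y+2b^2y^2}\int_{\bR}|K(t+\ii y)|\,dt\lesssim e^{-y+2b^2y^2}.
\end{equation}
Choose $y=1/(4b^2)$.\hfill$\square$

\section{Proofs of auxiliary lemmas}\label{app.auxproof}

\subsection{Proof of Lemma~\ref{lem.kernel}}

We have $(\sin z)/z=\frac12\int_{-1}^1e^{\ii zu}du$ and $|\sin z|\le e^{|\operatorname{Im}z|}$. So $(\sin z)/z$ is entire and has modulus at most $e^{|\operatorname{Im}z|}(1\wedge|z|^{-1})$, which gives the bound on $K$. In particular $\int t^4K(t)\,dt<\infty$, so $\cF K$ is of class $C^4$. The function $K/\kappa$ is the characteristic function of a sum of six independent uniform variables on $[-\frac16,\frac16]$. By Fourier inversion, $\cF K$ is $2\pi\kappa$ times the density of this sum.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem.lecam}}

Pointwise, $(\hat L-m_+)^2+(\hat L-m_-)^2\ge(m_+-m_-)^2/2$. Sum this inequality against the measure $F_+\wedge F_-$, whose total mass is $1-\TV(F_+,F_-)\ge\frac12$.\hfill$\square$

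\subsection{Proof of Lemma~\ref{lem.hellinger}}

Let $F=\Poi(\lambda)$, $G=\Poi(\mu)$ and $\sigma=\sum_i(\sqrt{\lambda_i}-\sqrt{\mu_i})^2$. Summing the exponential series gives $\sum_k\sqrt{F(k)G(k)}=e^{-\sigma/2}$. By the Cauchy--Schwarz inequality,
\[
\TV(F,G)^2\le\frac14\sum_k\big(\sqrt{F(k)}-\sqrt{G(k)}\big)^2\sum_k\big(\sqrt{F(k)}+\sqrt{G(k)}\big)^2=1-e^{-\sigma},
\]
which is at most $\sigma$.\hfill$\square$

\end{document}
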